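\documentclass[9pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\VT}{\mathcal{V}_T}
\newcommand{\VTs}{\mathcal{V}_T^{*}}
\newcommand{\Vlo}{V_{\min}}
\newcommand{\Vhi}{V_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Gap between Total and Discounted Return Maximization in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning agents are usually judged by total return but trained by minimizing a discounted Bellman loss. Yin, Wen, Liu and Luo bounded the resulting performance gap by a multiple of the maximum trajectory length, which is infinite when the environment has cyclic states. We determine the worst-case gap exactly, with cyclic states and rewards of either sign allowed. The answer depends on the environment only through the expected trajectory length $H$ of the optimal policy, the range of its values, and a concentrability constant. There is an explicit critical terminal state value: below it the worst-case gap is infinite, and above it the gap is given by a closed formula, for every discount factor $\gamma$ and every level of the loss. At zero loss, the best attainable gap is $B(\gamma^{1-H}-1)$, where $B$ is the width of the value range. We also prove that no nonlinear Bellman update that uses the reward and the next value, and is $\gamma$-Lipschitz in the latter, has a smaller worst-case gap.
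\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), the quantity of interest is normally the total return. Most algorithms optimize a discounted return instead, because its Bellman operator is a contraction. Yin \textit{et al.}~\cite{yin2024} call the resulting discrepancy the \textbf{objective misalignment problem}. Their main theorem \cite[Theorem~1]{yin2024} concerns the greedy policy $\pi_f$ of a function with $|f|\le M$ and discounted Bellman loss $\fL=\fL(f,\gamma)$. When terminal states have value zero, it bounds the total return lost by $\pi_f$ by
\begin{equation}
\label{eq:old}
2L_{\max}\sqrt{\xi}\,\Big(\fL^{1/2}+\sqrt{(1-\gamma)M}\,\fL^{1/4}+(1-\gamma)M\Big).
\end{equation}
Here $\xi$ is a concentrability constant and $L_{\max}$ is the greatest trajectory length under any policy.

One cycle makes $L_{\max}$ infinite, and then \eqref{eq:old} gives no information. For this situation, Yin \textit{et al.} propose tuning the terminal state value $\VT$. For non-constant negative rewards, their guarantee is that a large $\VT$ keeps the discounted optimum from being a \emph{worst} policy \cite[Theorem~3]{yin2024}. How much return it loses is left open. The following example shows that $\VT$ can be too large as well as too small.

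\begin{example}[two ways to fail]
\label{ex:two}
Let $\gamma=0.9$. From the initial state, the agent can \emph{walk} to the terminal state in two steps of reward $-1$ each, \emph{stay} with reward $-0.01$, or \emph{quit} to the terminal state with reward $-2.2$. Table~\ref{tab:two} lists the returns.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{||c|c|ccc||}
\hline
 & Total & \multicolumn{3}{c||}{Discounted return}\\
Policy & return & $\VT=0$ & $\VT=2.5$ & $\VT=10$\\
\hline\hline
walk & $\mathbf{-2}$ & $-1.9$ & $\mathbf{0.125}$ & $6.2$\\
stay & $-\infty$ & $\mathbf{-0.1}$ & $-0.1$ & $-0.1$\\
quit & $-2.2$ & $-2.2$ & $0.05$ & $\mathbf{6.8}$\\
\hline
\end{tabular}
\caption{A low terminal state value makes the agent cycle, and a high one makes it stop early. Column maxima are in bold.}
\label{tab:two}
\end{table}

We show that these two failures determine the worst case. Suppose the optimal policy needs at most $H$ steps in expectation and has values in $[\Vlo,\Vhi]$. Put $B=\Vhi-\Vlo$. At zero loss, our result reads
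\begin{equation*}
\text{worst-case gap}=
\begin{cases}
+\infty, & \VT<\VTs,\\
(1-\gamma^{H-1})(\Vhi+\gamma\VT), & \VT>\VTs,
\end{cases}
\end{equation*}
where $\VTs=\gamma^{-H}B-\Vhi/\gamma$. We obtain equally exact formulas at positive loss. When $(1-\gamma)H\le1$ and $\xi\fL\le\eps^2$, they show that a suitable $\VT$ gives a gap of at most $2H(1-\gamma)B+4H\eps$. Thus \textbf{once the terminal state value is tuned, the only trajectory length that matters is the expected length of the optimal policy.}

\textbf{Contributions:} Our results fall into three groups.

(1) \textbf{The Exact Performance Gap.} Theorems~\ref{thm:main} and~\ref{thm:sharp} give the critical terminal state value and the worst-case gap with cyclic states, including all constants. Theorem~\ref{thm:bounded} gives the sharp form of \eqref{eq:old} for bounded trajectories.

(2) \textbf{The Exact Alignment Condition.} Given an action gap, Theorem~\ref{thm:align} identifies all pairs $(\gamma,\VT)$ for which the two objectives are guaranteed to have the same optimal policy.

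(3) \textbf{Optimality among Contractive Proxies.} Yin \textit{et al.} close by asking for a better proxy than the discounted return. Theorems~\ref{thm:proxy} and~\ref{thm:det} show that nonlinear contractive updates of the reward and the next value do not improve on it in the worst case.

\section{Background}

\subsection{Related works}

The closest work is \cite{yin2024}, from which we take the problem and the idea of tuning $\VT$. Converting Bellman error into suboptimality by a telescoping sum is standard; see Xie and Jiang~\cite{xie2020} and Duan \textit{et al.}~\cite{duan2021}. Petrik and Scherrer~\cite{petrik2008} and Jiang \textit{et al.}~\cite{jiang2016} bound the loss from replacing one discount factor below one by a smaller one. Gaubert \textit{et al.}~\cite{gaubert2025} bound the discount factor needed for Blackwell and sensitive optimality in terms of the number of states and the size of the rational data.

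Total return with terminal states is the stochastic shortest path problem. The residual bound of Bertsekas, restated in \cite[Theorem~1]{hansen2011}, uses the supremum norm and involves the expected length of the greedy policy, which may be infinite. Hansen~\cite{hansen2011} removes this length when the residual has a favorable sign at every state. Hansson and Wahlberg~\cite{hansson2026} weight errors by the visit counts of the greedy policy. They prove termination under a drift condition, in particular when every step has a cost exceeding twice the value error, and they show that this threshold is sharp for unit costs. These results concern the undiscounted equation. We treat a mean-square discounted residual, with no sign condition on it or on the rewards.

Raising $\VT$ is equivalent to charging a uniform cost per step. Such perturbations are a known way to force termination~\cite{bertsekas2013,tarbouriech2021}, and our termination argument is of the same type as those in \cite{hansen2011,hansson2026}. It is also known that discounted approximations of shortest path problems have error linear in $1-\gamma$ \cite{tarbouriech2021,chen2022}. We therefore do not claim that rate as new. To our knowledge, the exact threshold, the exact gap, and their dependence on the loss are new.

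Nonlinear Bellman equations were proposed as a design space by van Hasselt \textit{et al.}~\cite{vanhasselt2019}, who give conditions for contraction. We know of no earlier lower bound on the total return lost by this whole family. Tessler and Mannor~\cite{tessler2020} show that time-dependent surrogate rewards align the objectives over a finite horizon. Such surrogates lie outside the family studied here.

\subsection{Preliminaries}

We consider a Markov decision process (MDP) with a measurable \textbf{state set} $S$, \textbf{terminal states} $\partial S$, non-terminal states $S^\circ=S\setminus\partial S$, and a finite \textbf{action set} $A$. The pair $(r_t,s_{t+1})$ is drawn from a kernel given $(s_t,a_t)$, and the rewards of each MDP are bounded. A random reward with finitely many values can be put in the form $r(s,a,s')$ of \cite{yin2024} by duplicating the next state. Policies are stationary and $\gamma\in(0,1)$. We write $x_\pm=\max\{\pm x,0\}$, and $\mu(g)$ for the integral of $g$ under $\mu$.

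The \textbf{trajectory length} is $L=\inf\{t:s_t\in\partial S\}$, and $L_n=\min\{L,n\}$. For an initial distribution $\mu$ on $S^\circ$, the \textbf{expected length} is $N^\pi(\mu)=\E^\pi_\mu L$. The \textbf{total return} and the \textbf{discounted return} are
\begin{align*}
V^\pi(\mu)&=\liminf_{n\to\infty}\E^\pi_\mu\sum_{t<L_n}r_t,\\
V^\pi_\gamma(\mu)&=\E^\pi_\mu\Big[\sum_{t<L}\gamma^tr_t+\gamma^L\VT\Big].
\end{align*}
The \textbf{terminal state value} $\VT$ enters only the second of these. We write $s$ for the point mass at $s$, and $Q^\pi,Q^\pi_\gamma$ for the returns with a prescribed first action. A policy maximizing $V^\pi(s)$ for all $s$ is denoted by $\pi^+$.

Let $f$ be bounded and measurable on $S^\circ\times A$. Put $v(s)=\max_af(s,a)$ on $S^\circ$ and $v=\VT$ on $\partial S$, and let $\pi_f$ be any greedy policy. The \textbf{residual} and the \textbf{discounted Bellman loss} under a data distribution $\kappa$ on $S^\circ\times A$ are
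\begin{equation*}
e=f-\fT f,\qquad \fL(f,\gamma)=\kappa(e^2),
\end{equation*}
where $\fT f(s,a)=\E[r+\gamma v(s')\mid s,a]$. Finally, we define
\begin{align*}
D^\pi g(s)&=\E^\pi_s\sum_{t<L}g(s_t,a_t),\\
\rho_n(g)&=\frac{1}{\E^{\pi_f}_\mu L_n}\,\E^{\pi_f}_\mu\sum_{t<L_n}g(s_t,a_t).
\end{align*}
Thus $\rho_n$ is the \textbf{visitation distribution} of $\pi_f$ up to time $n$. If $N^{\pi_f}(\mu)<\infty$, it converges on bounded functions to a distribution $\rho$.

We compare $\pi_f$ with a policy $\pi$ of expected length at most $H$, where $H\ge1$. The main case is $\pi=\pi^+$.

\begin{assumption}[concentrability]
\label{as:conc}
For every bounded measurable $g\ge0$:
\begin{enumerate}
\item[(1)] $\mu(D^\pi g)\le\xi H\kappa(g)$;
\item[(2)] $\limsup_n\rho_n(g)\le\xi\kappa(g)$;
\item[(3)] $\limsup_n\rho_n(D^\pi g)\le\xi H\kappa(g)$.
\end{enumerate}
\end{assumption}

\begin{remark}
\label{rem:conc}
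The data must cover $\pi$, $\pi_f$, and $\pi$ restarted from the states that $\pi_f$ visits. In \cite{yin2024}, the state-action distribution of every policy from every initial state has density at most $\xi$ with respect to $\kappa$. We read this as the normalized visitation distribution, in the long-run sense of (2) when the expected length is infinite. That hypothesis implies Assumption~\ref{as:conc} for every point mass $\mu$. Under it, our upper bounds hold at each state, and hence in the norm $\|\cdot\|_{1,\mu}$ used there.
\end{remark}

Throughout, $\eps\ge0$ is any number with $\xi\fL(f,\gamma)\le\eps^2$. We put $\eps_\pm=\sqrt{\xi\kappa(e_\pm^2)}$, so that $\eps_-^2+\eps_+^2\le\eps^2$.

\section{Analysis of the Worst-Case Performance Gap}

We begin with two identities. The first is the usual telescoping sum \cite{xie2020,duan2021}, stopped so that it also applies to policies that never terminate. The second is a form of the known relation between values at two discount factors~\cite{tang2021}.

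\begin{lemma}[stopped telescoping]
\label{lem:tel}
Let $h=(1-\gamma)v-e-(v-f)$. Under any policy $\pi$,
\begin{equation}
\label{eq:tel}
\E\sum_{t<L_n}r_t=\gamma\E[v(s_0)-v(s_{L_n})]+\E\sum_{t<L_n}h(s_t,a_t).
\end{equation}
If $N^\pi(\mu)<\infty$, then
\begin{equation}
\label{eq:tel2}
V^\pi(\mu)=\gamma(\mu(v)-\VT)+\mu(D^\pi h).
\end{equation}
\end{lemma}

\begin{proof}
Given the history up to $(s_t,a_t)$ with $t<L$, the reward $r_t$ has the same mean as
\begin{equation*}
(f-e)(s_t,a_t)-\gamma v(s_{t+1})=h(s_t,a_t)+\gamma v(s_t)-\gamma v(s_{t+1}).
\end{equation*}
Summing gives \eqref{eq:tel}. Dominated convergence gives \eqref{eq:tel2}.
\end{proof}

\begin{lemma}[effect of discounting]
\label{lem:disc}
If $\sup_sN^\pi(s)<\infty$, then
\begin{multline*}
Q^\pi(s,a)+\gamma\VT-Q^\pi_\gamma(s,a)\\
=(1-\gamma)\,\E^\pi_{s,a}\sum_{1\le t<L}\gamma^{t-1}\big(V^\pi(s_t)+\gamma\VT\big).
\end{multline*}
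\end{lemma}

\begin{proof}
Add $\gamma\VT$ to the last reward and call the resulting rewards $\tilde r_k$. The left side is the mean of
\begin{equation*}
\sum_{k<L}(1-\gamma^k)\tilde r_k=(1-\gamma)\sum_{1\le t<L}\gamma^{t-1}\sum_{t\le k<L}\tilde r_k.
\end{equation*}
By the Markov property, the inner sum has conditional mean $V^\pi(s_t)+\gamma\VT$.
\end{proof}

Lemma~\ref{lem:tel} already settles the case of bounded trajectories.

\begin{theorem}[suboptimality with bounded length]
\label{thm:bounded}
Suppose that $|f|\le M$, that $N^\pi(\mu)$ and $N^{\pi_f}(\mu)$ are at most $H$, and that Assumption~\ref{as:conc}~(1),~(2) hold. Then, for any $\VT$,
\begin{equation*}
V^\pi(\mu)-V^{\pi_f}(\mu)\le2(H-1)(1-\gamma)M+\sqrt2\,H\eps.
\end{equation*}
Equality is possible for all integers $H\ge1$, all $\xi\ge2$, and all $M,\eps\ge0$.
\end{theorem}

\begin{proof}
Subtract the two instances of \eqref{eq:tel2}. We have $v-f\ge0$, with equality under $\pi_f$. The terms $(1-\gamma)v(s_0)$ cancel, and the later terms $(1-\gamma)v(s_t)$ contribute at most $(H-1)(1-\gamma)M$ for each policy. By Cauchy--Schwarz, $\mu(D^\pi e_-)\le H\eps_-$ and $\mu(D^{\pi_f}e_+)\le H\eps_+$. The bound follows from $\eps_-+\eps_+\le\sqrt2\,\eps$.

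For equality, let the two actions at the initial state start two disjoint paths of $H$ transitions, inside which the actions coincide. Set $f=0$ at the initial state, $f=M$ on the rest of the first path, and $f=-M$ on the rest of the second. Choose the rewards so that $e=-\eps/\sqrt2$ on the first path and $e=\eps/\sqrt2$ on the second. Let $\pi$ take the first path and $\pi_f$ the second. Give mass $1/(\xi H)$ to each of the $2H$ pairs they use, and put any remaining mass of $\kappa$ on an unreachable state with $e=0$. Every inequality above is then an equality.
\end{proof}

With $H=L_{\max}$, this improves each term of \eqref{eq:old} and removes $\xi$ from the term that survives at zero loss. However, it still assumes that $\pi_f$ terminates. Our main theorem drops this assumption, as well as the bound $M$, and constrains only the comparator.

\begin{assumption}[terminating comparator]
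\label{as:comp}
For all $s\in S^\circ$, we have $N^\pi(s)\le H$ and $\Vlo\le V^\pi(s)\le\Vhi$.
\end{assumption}

Let $B=\Vhi-\Vlo$ and $K=\sqrt{H(1-\gamma^{2H})/(1-\gamma^2)}$, so that $1\le K\le H$. Define
\begin{align}
\VTs&=\gamma^{-H}\Big(B+\eps\sqrt{K^2+(1-\gamma)^{-2}}\Big)-\Vhi/\gamma,\label{eq:crit}\\
\Gamma&=(1-\gamma^{H-1})(\Vhi+\gamma\VT)+\eps\sqrt{K^2+1}.\label{eq:Gamma}
\end{align}
We also use the abbreviations
\begin{align*}
\beta&=(1-\gamma^{H-1})(\Vhi+\gamma\VT),\\
m&=\Vlo+\gamma\VT-\beta=\gamma^{H-1}(\Vhi+\gamma\VT)-B,\\
\sigma&=(1-\gamma)m-\eps\sqrt{(1-\gamma)^2K^2+1}.
\end{align*}
Direct substitution gives $\sigma=(1-\gamma)\gamma^H(\VT-\VTs)$.

\begin{theorem}[suboptimality with cyclic states]
\label{thm:main}
Under Assumptions~\ref{as:conc} and~\ref{as:comp}, if $\VT>\VTs$, then
\begin{equation*}
V^\pi(\mu)-V^{\pi_f}(\mu)\le\Gamma.
\end{equation*}
More precisely, either $V^{\pi_f}(\mu)=+\infty$, or $N=N^{\pi_f}(\mu)$ is finite and
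\begin{equation}
\label{eq:main}
V^\pi(\mu)-V^{\pi_f}(\mu)+\sigma(N-1)\le\Gamma.
\end{equation}
\end{theorem}

\begin{proof}
The hypothesis gives $\sigma>0$. Hence $m>0$ and $\Vhi+\gamma\VT>0$.

We first bound $u=V^\pi_\gamma$ from below. By Jensen's inequality, from any non-terminal state,
\begin{equation}
\label{eq:jensen}
(1-\gamma)\E^\pi\sum_{1\le t<L}\gamma^{t-1}=1-\E^\pi\gamma^{L-1}\le1-\gamma^{H-1}.
\end{equation}
Averaging Lemma~\ref{lem:disc} over $a\sim\pi(\cdot|s)$ therefore yields
\begin{equation}
\label{eq:u}
u(s)\ge V^\pi(s)+\gamma\VT-\beta\ge m,\qquad s\in S^\circ.
\end{equation}

Next we transfer this bound to $v$. Iterating $v\ge f=\fT f+e$ along $\pi$ gives
\begin{equation*}
v(s)\ge u(s)-\E^\pi_s\sum_{t<L}\gamma^te_-(s_t,a_t).
\end{equation*}
Jensen's inequality also gives $\E^\pi_s\sum_{t<L}\gamma^{2t}\le K^2/H$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:v}
v\ge u-z\ \text{ on }S^\circ,\qquad z=K\sqrt{D^\pi(e_-^2)/H}.
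\end{equation}
Assumption~\ref{as:conc} and the concavity of the square root imply
\begin{equation}
\label{eq:cov}
\begin{gathered}
\mu(z)\le K\eps_-,\qquad\limsup_n\rho_n(z)\le K\eps_-,\\
\limsup_n\rho_n(e)\le\eps_+.
\end{gathered}
\end{equation}
Since $\eps_-^2+\eps_+^2\le\eps^2$, we also have
\begin{equation}
\label{eq:cs}
\begin{gathered}
(1-\gamma)(m-K\eps_-)-\eps_+\ge\sigma,\\
K\eps_-+\eps_+\le\eps\sqrt{K^2+1}.
\end{gathered}
\end{equation}

Along $\pi_f$ we have $h=(1-\gamma)v-e$. Thus \eqref{eq:u}--\eqref{eq:cs} give $\liminf_n\rho_n(h)\ge\sigma>0$. The right side of \eqref{eq:tel} is a bounded term plus $\rho_n(h)\,\E^{\pi_f}_\mu L_n$. If $N=\infty$, it tends to $+\infty$, which is the first alternative.

Suppose now that $N<\infty$. Separating the term $t=0$ and using \eqref{eq:u}, we get $\mu(D^{\pi_f}u)\ge\mu(u)+(N-1)m$. Substituting \eqref{eq:v} and \eqref{eq:cov} into \eqref{eq:tel2} gives
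\begin{align*}
&V^{\pi_f}(\mu)+\gamma\VT\\
&\quad\ge\gamma\mu(u-z)+(1-\gamma)\mu(D^{\pi_f}u)\\
&\qquad-(1-\gamma)N\rho(z)-N\rho(e)\\
&\quad\ge\mu(u)-K\eps_--\eps_+\\
&\qquad+(N-1)\big[(1-\gamma)(m-K\eps_-)-\eps_+\big].
\end{align*}
Applying \eqref{eq:u} to $\mu(u)$ and \eqref{eq:cs} to the other terms proves \eqref{eq:main}.
\end{proof}

For $\pi=\pi^+$ and a fixed initial state, the first alternative is impossible and the gap is nonnegative. So \eqref{eq:main} also shows that \textbf{the learned policy terminates, after at most $1+\Gamma/\sigma$ steps in expectation.} We next show that neither \eqref{eq:crit} nor \eqref{eq:Gamma} can be lowered.

\begin{theorem}[exact worst case]
\label{thm:sharp}
Fix $\gamma\in(0,1)$, an integer $H\ge2$, $\Vlo\le\Vhi$, $\eps\ge0$ and $\xi\ge2$. Consider all instances with $\xi\fL(f,\gamma)\le\eps^2$ that satisfy Assumptions~\ref{as:conc} and~\ref{as:comp} for $\pi=\pi^+$. Over these instances,
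\begin{equation*}
\sup\big(V^{\pi^+}(\mu)-V^{\pi_f}(\mu)\big)=
\begin{cases}
+\infty,&\VT<\VTs,\\
\Gamma,&\VT>\VTs.
\end{cases}
\end{equation*}
Deterministic MDPs with $H+1$ states and two actions suffice.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bounds, take states $x_0,\dots,x_H$, with $x_H$ terminal and $\mu$ the point mass at $x_0$. Action $a_1$ moves from $x_t$ to $x_{t+1}$. It pays $-B$ at $t=0$, $\Vhi$ at $t=H-1$, and zero otherwise. At $x_t$ with $1\le t<H$, action $a_2$ makes the same move and pays $1+H\eps$ less. The policy $\pi\equiv a_1$ has value $\Vlo$ at $x_0$ and $\Vhi$ at the other non-terminal states, so it satisfies Assumption~\ref{as:comp}.

Put $\kappa(x_t,a_1)=1/(\xi H)$ for $t<H$ and $\kappa(x_0,a_2)=1/\xi$, with the remaining mass on $(x_1,a_2)$. Let $(\eps_-,\eps_+)$ be a nonnegative vector of norm $\eps$, to be chosen below. Define $f$ backward along the chain by prescribing
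\begin{equation*}
e(x_t,a_1)=-\eps_-H\gamma^t/K,\qquad e(x_t,a_2)=0\quad(t\ge1),
\end{equation*}
where the first formula is also used at $t=0$. Since $|e(x_t,a_1)|\le H\eps$, action $a_1$ is greedy at $x_t$ for $t\ge1$. Unrolling the chain gives
\begin{equation*}
f(x_0,a_1)=m-K\eps_-.
\end{equation*}
In both cases below, $e(x_0,a_2)=\eps_+$ and $\pi_f$ visits only the pair $(x_0,a_2)$. Hence $\xi\fL=\eps_-^2+\eps_+^2=\eps^2$, and Assumption~\ref{as:conc} holds.

Suppose $\VT<\VTs$. Take $(\eps_-,\eps_+)$ proportional to $((1-\gamma)K,1)$. Then $(1-\gamma)(m-K\eps_-)-\eps_+=\sigma<0$. Let $a_2$ be a self-loop at $x_0$ with reward $\sigma/2$, and set
\begin{equation*}
f(x_0,a_2)=\frac{\eps_++\sigma/2}{1-\gamma}>m-K\eps_-.
\end{equation*}
The loop is the only greedy action, and its residual is $\eps_+$. The policy $\pi$ is optimal, while $V^{\pi_f}(x_0)=-\infty$.

Suppose $\VT>\VTs$, so that $\Gamma>0$. Take $(\eps_-,\eps_+)$ proportional to $(K,1)$ and fix $\eta\in(0,\Gamma)$. Let $a_2$ terminate from $x_0$ with reward $\Vlo-\Gamma+\eta$, and set
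\begin{equation*}
f(x_0,a_2)=\Vlo-\Gamma+\eta+\gamma\VT+\eps_+=m-K\eps_-+\eta.
\end{equation*}
Again $a_2$ is the only greedy action and $\pi$ is optimal. The gap is $\Gamma-\eta$, and we let $\eta\to0$.
\end{proof}

\begin{remark}
If $\Vhi\le0$ and $B>0$, then $\VTs>0$ for every $\gamma$. The customary choice $\VT=0$ thus has an infinite worst-case gap at every discount factor. For $\eps>0$, exactness is relative to Assumption~\ref{as:conc}. For $\eps=0$ the examples have $e\equiv0$, so they work under any data distribution. We make no claim at the single value $\VT=\VTs$, where ties arise.
\end{remark}

In practice, one fixes a tolerance $\eps$, sets $\VT$ accordingly, and trains until $\xi\fL\le\eps^2$. The following choice gives a simple bound.

\begin{corollary}[tuned terminal state value]
\label{cor:rate}
Under Assumptions~\ref{as:conc} and~\ref{as:comp}, let $(1-\gamma)H\le1$, $\eps>0$, and
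\begin{equation*}
\VT=\gamma^{-H}\Big(B+\frac{3\eps}{2(1-\gamma)}\Big)-\frac{\Vhi}{\gamma}.
\end{equation*}
Then $V^\pi(\mu)-V^{\pi_f}(\mu)\le2H(1-\gamma)B+4H\eps$.
\end{corollary}

\begin{proof}
Since $K\le H\le(1-\gamma)^{-1}$ and $\sqrt2<3/2$, we have $\VT>\VTs$. Since $(H-1)/\gamma\le H$,
\begin{equation*}
\gamma^{1-H}-1\le\exp\big((1-\gamma)H\big)-1\le1.72\,(1-\gamma)H.
\end{equation*}
Hence $\Gamma\le1.72\,H(1-\gamma)B+(2.58+\sqrt2)H\eps$.
\end{proof}

\section{Exact Alignment Condition Analysis}

We now ask when the discounted optimum loses nothing. Assume that $\pi^+$ is deterministic. We say that it has \textbf{action gap} $\Delta>0$ if $Q^{\pi^+}(s,a)\le V^{\pi^+}(s)-\Delta$ for all $s\in S^\circ$ and $a\ne\pi^+(s)$. Define
\begin{align*}
\Lambda_1&=(1-\gamma^{H-1})(\Vhi+\gamma\VT)_+,\\
\Lambda_2&=(1-\gamma^{H})(\Vlo+\gamma\VT)_-.
\end{align*}

\begin{theorem}[alignment region]
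\label{thm:align}
Suppose $\pi^+$ satisfies Assumption~\ref{as:comp} and has action gap $\Delta$. If $\Lambda_1+\Lambda_2<\Delta$, then $\pi^+$ is the unique policy maximizing the discounted return from all states. If $\Lambda_1+\Lambda_2\ge\Delta$ and $H\ge2$ is an integer, this conclusion fails for some deterministic MDP satisfying the same hypotheses.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:disc} to $\pi^+$. For $a=\pi^+(s)$, its right side is at most $\Lambda_1$ by \eqref{eq:jensen}. For any other $a$, the expected length is at most $H+1$, so the right side is at least $-\Lambda_2$. For such $a$,
\begin{equation}
\label{eq:align}
Q^{\pi^+}_\gamma(s,\pi^+(s))-Q^{\pi^+}_\gamma(s,a)\ge\Delta-\Lambda_1-\Lambda_2.
\end{equation}
If this is positive, $Q^{\pi^+}_\gamma$ solves the discounted Bellman equation, and $\pi^+$ is its only greedy policy.

For the converse, let $a_1$ and $a_2$ start two disjoint paths from $x_0$, with total rewards $\Vhi$ and $\Vhi-\Delta$. If $\Lambda_1>0$, the first path has $H$ transitions and pays everything on the last. If $\Lambda_2>0$, the second has $H+1$ transitions, and pays $\Vlo$ on the last and the remainder on the first. When $\Lambda_i=0$, path $i$ is a single transition. Inside the paths, $a_2$ copies $a_1$ with reward lower by $\Delta$. Then $\pi^+\equiv a_1$ satisfies the hypotheses, and \eqref{eq:align} is an equality at $x_0$. So $a_2$ is optimal at $x_0$ for the discounted return.
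\end{proof}

The sum $\Lambda_1+\Lambda_2$ is piecewise linear in $\VT$ and is smallest at $\VT=-\Vlo/\gamma$. Consequently, \textbf{a single terminal state value aligns every MDP in this class if and only if $(1-\gamma^{H-1})B<\Delta$.} Unlike the conditions in \cite[Theorems~2 and~3]{yin2024}, this one does not involve the number of states, a minimum absorption probability, or the sign of the rewards.

\section{Limits of Proxy Design}

Letting $\VT$ decrease to $\VTs$ at zero loss gives the gap $B(\gamma^{1-H}-1)$. We now show that changing the form of the update cannot reduce it.

Following the nonlinear equations of \cite{vanhasselt2019}, we define a \textbf{$\gamma$-contractive proxy} as a pair of functions $\Phi:\mathbb R^2\to\mathbb R$ and $\Psi:\mathbb R\to\mathbb R$ with
\begin{equation*}
|\Phi(r,y)-\Phi(r,y')|\le\gamma|y-y'|.
\end{equation*}
In a finite MDP, its value function is the unique solution of
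\begin{multline*}
Q(s,a)=\E\big[\Phi\big(r,\max_{a'}Q(s',a')\big)\mathbf 1_{s'\in S^\circ}\\
+\Psi(r)\mathbf 1_{s'\in\partial S}\bigm|s,a\big].
\end{multline*}
We assume neither monotonicity nor continuity in $r$. The definition covers reward clipping, arbitrary reward transformations, nonlinear discounting and terminal bonuses. Ordinary discounting is the case $\Phi(r,y)=r+\gamma y$, $\Psi(r)=r+\gamma\VT$.

Fix an integer $H\ge2$ and $\Vlo<\Vhi$; the proxy may depend on these. Let $\mathcal M$ be the class of MDPs with finitely many states and reward values in which some optimal policy satisfies Assumption~\ref{as:comp}. Let $W(\Phi,\Psi)$ be the supremum of $V^{\pi^+}(s)-V^{\pi_Q}(s)$ over $\mathcal M$, states $s$, and greedy policies $\pi_Q$.

\begin{theorem}[optimality of discounting]
\label{thm:proxy}
Over all $\gamma$-contractive proxies,
\begin{equation*}
\inf_{\Phi,\Psi}W(\Phi,\Psi)=B(\gamma^{1-H}-1).
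\end{equation*}
Ordinary discounting approaches the infimum as $\VT$ decreases to $\gamma^{-H}B-\Vhi/\gamma$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\eps=0$, uniform $\kappa$, and $\xi=|S^\circ||A|$. For the lower bound, fix a proxy with $W=W(\Phi,\Psi)<\infty$, and put $\psi=\Phi(0,\cdot)$.

Take a chain $x_1\to\dots\to x_H$ on which all actions coincide, with $x_H$ terminal. The last transition pays $\Vhi$ and the others pay zero. The proxy values of the chain are $y_{H-1}=\Psi(\Vhi)$ and $y_j=\psi(y_{j+1})$. We use the same recursion to define $y_0$.

Add a state $x_0$. An \emph{outcome} $(r,x_j)$ of an action at $x_0$ has a total return $R$ and a proxy score $G$, given by
\begin{equation*}
(R,G)=
\begin{cases}
(r+\Vhi,\ \Phi(r,y_j)),&1\le j<H,\\
(r,\ \Psi(r)),&j=H.
\end{cases}
\end{equation*}
Let $C\subset\mathbb R^2$ be the convex hull of these points over all $r$ and $j$. Every point of $C$ is realized by an action with finitely many outcomes and trajectory length at most $H$.

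\emph{Step 1: the score respects large differences.} We claim that if $(R,G),(R',G')\in C$ and $R-R'>W$, then $G>G'$. Choose $p\in(0,1)$ with $(1-p)(R-R')>W$. Modify both actions so that, with probability $p$, they instead terminate with reward $(\Vhi-(1-p)R)/p$. Offer the two modified actions at $x_0$. The first has return $\Vhi$, so the MDP lies in $\mathcal M$. The second loses more than $W$, so it cannot be greedy. This proves the claim.

\emph{Step 2: the score is nearly affine.} By Step~1, the convex sets $C-C$ and $\{(x,y):x>W,\ y\le0\}$ are disjoint. Separating them gives $\alpha,\lambda\ge0$, not both zero, such that
\begin{equation*}
\alpha x-\lambda y\le\alpha W\quad\text{for all }(x,y)\in C-C.
\end{equation*}
Since $R$ is unbounded on $C$, we have $\lambda>0$. If $\alpha=0$, the symmetry of $C-C$ would make $G$ constant on $C$, contrary to Step~1. So we may take $\alpha=1$.

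Replacing $\Phi(r,y)$ by $\lambda\Phi(r,y/\lambda)$ and $\Psi$ by $\lambda\Psi$ multiplies all proxy values by $\lambda$. It preserves the Lipschitz constant and the greedy policies, so we may also take $\lambda=1$. Then
\begin{equation}
\label{eq:osc}
|(R-G)-(R'-G')|\le W\quad\text{on }C.
\end{equation}
Applied to the outcomes $(\Vhi,x_H)$ and $(0,x_1)$, this gives
\begin{equation}
\label{eq:ends}
y_{H-1}-y_0\le W.
\end{equation}
Applied to $(r,x_1)$ and $(0,x_1)$, and combined with the Lipschitz bound, it gives
\begin{equation*}
|\Phi(r,y)-r-\psi(y)|\le W+2\gamma|y-y_1|
\end{equation*}
for all $r$ and $y$. Now consider the lottery that pays $r/p$ with probability $p$ and zero otherwise. Its mean is $r$. When followed by a state of proxy value $y$, its score is $\Phi_p(r,y)=p\,\Phi(r/p,y)+(1-p)\psi(y)$. By the preceding bound,
\begin{equation}
\label{eq:lottery}
\lim_{p\to0}\Phi_p(r,y)=r+\psi(y).
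\end{equation}

\emph{Step 3: avoiding cycles bounds the score from below.} Let $y^*$ be the fixed point of $\psi$. We claim that $G\ge y^*$ whenever $(R,G)\in C$ and $R\in[\Vlo,\Vhi]$. Otherwise $\psi(G)\ge y^*-\gamma(y^*-G)>G$, and \eqref{eq:lottery} gives $\eta,p>0$ with $\Phi_p(-\eta,G)>G$.

At $x_0$, offer the action $(R,G)$ and a self-loop paying this lottery of mean $-\eta$. The first action is optimal, so the MDP lies in $\mathcal M$. The proxy value $y$ of $x_0$ solves $y=\max\{G,\Phi_p(-\eta,y)\}$. Since $G$ does not solve this equation, $y>G$ and the loop is the only greedy action. Its total return is $-\infty$, contradicting $W<\infty$.

\emph{Step 4: conclusion.} Each of $y_0,\dots,y_{H-1}$ is the score of an outcome with return $\Vhi$, so $y_j\ge y^*$. The lottery of mean $-B$ followed by $x_1$ has return $\Vlo$. Step~3 and \eqref{eq:lottery} therefore give $y_0-B\ge y^*$. Finally,
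\begin{equation*}
y_j-y^*=\psi(y_{j+1})-\psi(y^*)\le\gamma(y_{j+1}-y^*).
\end{equation*}
Hence $y_{H-1}-y^*\ge\gamma^{1-H}(y_0-y^*)$, and \eqref{eq:ends} yields
\begin{equation*}
W\ge(\gamma^{1-H}-1)(y_0-y^*)\ge(\gamma^{1-H}-1)B.\qedhere
\end{equation*}
\end{proof}

This proof uses cycles and rare large rewards. When $(1-\gamma)H\le1$, neither is needed for a lower bound of the same order.

\begin{theorem}[deterministic lower bound]
\label{thm:det}
Restrict $\mathcal M$ to deterministic MDPs without cyclic states and with $|r|\le\max\{B,|\Vlo|,|\Vhi|\}$. The worst-case gap $W'$ of any $\gamma$-contractive proxy on this subclass satisfies
\begin{equation*}
W'\ge\tfrac19B\min\{1,(1-\gamma)(H-1)\}.
\end{equation*}
\end{theorem}

\begin{proof}
We may assume $W'<\infty$. Fix $\delta>W'$, and put $n=\lfloor B/\delta\rfloor$ and $q=\lfloor(n-2)/4\rfloor$. We claim that
\begin{equation}
\label{eq:q}
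q\le\frac{\ln2}{(1-\gamma)(H-1)}.
\end{equation}
This suffices, since $B/\delta<n+1\le4q+6$ and $6+4\ln2<9$, and we can let $\delta$ decrease to $W'$. The claim is trivial for $q\le0$, so assume $q\ge1$.

For $0\le j\le n$, put $c_j=\Vlo+j\delta$ and $\Psi_j=\Psi(c_j)$. We use two kinds of paths. A single transition with reward $c_j$ has score $\Psi_j$. A path of $H$ transitions with rewards $(r,0,\dots,0,c_j)$ has score $F_r(\Psi_j)$, where $F_r$ is $\theta$-Lipschitz with $\theta=\gamma^{H-1}$. Any two such paths with totals in $[\Vlo,\Vhi]$, offered at a common state, form an MDP in the subclass. If their totals differ by at least $\delta$, the better path must have the strictly larger score. In particular, $\Psi_j$ is strictly increasing.

For $1\le\ell\le n-2$, let
\begin{equation*}
\omega(\ell)=\max\{\Psi_{i+\ell}-\Psi_i:1\le i\le n-1-\ell\}>0.
\end{equation*}
Take $\ell\le n-4$ and an index $i$ in this range, and set $r=(i-2)\delta$. The long paths with last rewards $c_1$ and $c_{\ell+3}$ have totals $c_{i-1}$ and $c_{i+\ell+1}$. Therefore
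\begin{equation*}
F_r(\Psi_1)<\Psi_i<\Psi_{i+\ell}<F_r(\Psi_{\ell+3}),
\end{equation*}
which gives $\omega(\ell)\le\theta\,\omega(\ell+2)$. Splitting an interval in half gives $\omega(4q)\le2\omega(2q)$. Thus
\begin{equation*}
\omega(2q)\le\theta^q\omega(4q)\le2\theta^q\omega(2q).
\end{equation*}
So $\theta^q\ge1/2$, and \eqref{eq:q} follows from $\ln(1/\gamma)\ge1-\gamma$.
\end{proof}

Together, these theorems show that \textbf{within this family, the remaining misalignment is caused by contraction itself, and tuning one scalar is already optimal in the worst case.}

\section{Conclusion and Future Work}

We determined the worst-case total return lost by minimizing a discounted Bellman loss when cyclic states are allowed. The gap is infinite below the critical terminal state value \eqref{eq:crit} and equals \eqref{eq:Gamma} above it. We also found the exact region in which the two objectives align, and showed that at zero loss no $\gamma$-contractive proxy has a smaller worst-case gap than tuned discounting.

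Three questions remain. First, setting $\VT$ requires bounds on $H$, $\Vlo$ and $\Vhi$, and it would be useful to learn them from data. Second, our comparator must terminate, which excludes tasks whose optimal return is infinite. Third, our lower bounds do not cover updates that depend on the state, the time step or whole trajectories, such as the methods of \cite{tessler2020,yin2024}. The best guarantee for those methods at a given Bellman loss is not settled here.

\end{document}
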